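# How fast must the ladder grow? A threshold at $2^d$ for early-stopped aggregation of Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped aggregation (ESA) fits a ladder of nested models, stops when a free energy first rises, and aggregates what it has fitted. It can stop too early if the approximation error has a plateau. The ladder, however, is chosen by the user. We ask how fast it must grow for ESA to match full aggregation whatever the truth, and answer this for Gaussian location mixtures in $\mathbb R^d$ with bounded means. The critical growth ratio is $(1-o(1))2^d$ as $d\to\infty$. Passing from $k$ to $2^dk+2$ components always removes a fraction of the Kullback–Leibler approximation error that does not depend on the truth, so ESA on such a ladder adapts to every finite mixture without separation conditions. In contrast, for large $d$ and $k$, there are truths for which $(1-e^{-d/40})2^dk$ components are asymptotically no better than $k$. On any ladder that grows this slowly, ESA loses a polynomial factor against full aggregation. With the larger ratio $\binom{3d}{d}+3$, ESA satisfies a global oracle inequality over all mixing distributions. The results cover both variational Bayes and penalized likelihood.

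**Keywords:** Adaptive inference, early stopping, Gaussian mixtures, model aggregation, truncated moment problem, variational Bayes.

## 1 Introduction

### 1.1 Motivation and background

Aggregation achieves adaptivity at the price of fitting every candidate model. To lower this price, Ohn, Fan, Jun and Lin (2026) proposed *early-stopped aggregation* (ESA), which climbs a ladder of nested models only until the free energy first increases. They prove that ESA competes with the first rung at which the population energy fails to drop by a fixed large factor. That rung is the best one when the risk curve is sharply U-shaped. They leave open a general guarantee matching that of full aggregation.

The shape of the risk curve depends on the truth, but it also depends on the ladder. With mixtures, which they study numerically, one may try $1,2,3,\dots$ components, or $1,2,4,\dots$, or $1,10,100,\dots$. Long steps waste computation, while short steps risk stopping on a plateau. This suggests the question studied here:

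> How fast must the ladder grow for ESA to be as good as full aggregation, whatever the truth?

Let $D_k$ be the smallest Kullback–Leibler (KL) error of a $k$-component approximation to the true mixture. For a fixed truth, $D_k$ decreases strictly until it reaches zero (Leroux, 1992). Chambaz and Rousseau (2008) use this strict decrease to bound the underestimation probability of the first local mode of the posterior on $k$. Their constants depend on the truth. Gassiat and Naulet (2026) obtain uniform bounds for order estimation, using a spectral estimator and separation conditions.

Approximation theory does not settle the question either. Ma, Wu and Yang (2024) determine the worst-case decay of $D_k$ on the line, but a stopping rule needs a comparison of two errors for the *same* truth. The greedy argument of Li and Barron (1999) gives such a comparison, with a gain of order $D_k^2$ per added component. It therefore needs about $1/D_k$ further components to remove a fixed fraction of the error. We know of no earlier result that determines how many are needed uniformly over the truth.

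### 1.2 Our contributions

**The length of a plateau.** We show that a plateau starting at $k$ components ends before $2^dk+2$. In high dimension we construct plateaus that reach $(1-e^{-d/40})2^dk$. Thus the linear dependence on $k$, the base $2$ and the leading constant are all sharp.

**Safe and unsafe ladders.** Above the threshold, ESA attains the rate $\log n/n$ uniformly over mixtures of any given order, without knowing that order. Below it, ESA is polynomially slower. For growth ratio $b^d$ with $1<b<2$ and large $d$, its worst-case rate is no better than about $n^{-2/(4-b)}$.

**A global oracle inequality.** On ladders of ratio at least $\binom{3d}{d}+3$, ESA satisfies the oracle inequality of full aggregation for every mixing distribution. No assumption on the shape of the risk curve is needed.

The proofs borrow several ideas. The bound $2^dk$ uses a reduction to monomial ideals of the kind found in Lech (1960). The global inequality uses the $L^2$ method of Bombieri (1970), in a form parallel to the symbolic power theorem of Ein, Lazarsfeld and Smith (2001). The plateaus start from grids cut out by sums of squares, which di Dio and Kummer (2021) used to produce moment sequences that require many atoms. We need a moment sequence with one very sparse representation and only large alternatives. We obtain it from a multiscale grid and the uniform position argument of Harris (1980).

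### 1.3 Organization

Section 2 gives the setup. Section 3 states the results on plateaus, and Section 4 their consequences for ESA. Section 5 lists open problems. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $B$ be the closed ball of radius $a>0$ about the origin. We write $\mathcal G$ for the probability measures on $B$, and $\mathcal G_k$ for those with at most $k$ atoms. For $G\in\mathcal G$, put $f_G=G*\phi$ and $r_G=f_G/\phi$, so that
$$e^{-a|x|-a^2/2}\le r_G(x)\le e^{a|x|}.\tag{2.1}$$

For a signed measure $\nu$, let $M_\alpha(\nu)=\int\theta^\alpha d\nu$. The Hermite polynomials $H_\alpha$ satisfy $\int H_\alpha f_G=M_\alpha(G)$ and $r_G=\sum_\alpha M_\alpha(G)H_\alpha/\alpha!$. Hypercontractivity (Nelson, 1973) gives
$$\|H_\alpha\|_{L^s(\phi)}\le(s-1)^{|\alpha|/2}\sqrt{\alpha!},\qquad s\ge2.\tag{2.2}$$
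The Hellinger distance is $d_H$. Positive constants $c,C$ may change from line to line and may always depend on $a$ and $d$.

### 2.2 Setup

We observe an i.i.d. sample $X_1,\dots,X_n$ from $f_\star=f_{G_\star}$, where $G_\star\in\mathcal G$. Define
$$\ell_n(G)=-\sum_{i=1}^n\log f_G(X_i),\qquad \mathcal L(G)=\mathrm{KL}(f_\star,f_G),\qquad D_k=\min_{G\in\mathcal G_k}\mathcal L(G).$$
For a distribution $Q$ on $\mathcal G$, let $\mathcal L(Q)=\int\mathcal L(G)\,dQ(G)$. By convexity, this bounds the KL risk of the averaged density $\int f_G\,dQ(G)$.

A *ladder* is a sequence $1=k_1<k_2<\cdots$. At sample size $n$, the available rungs are the $S_n$ models $\mathcal G_{k_s}$ with $k_s\le n$.

### 2.3 Early-stopped aggregation

We consider two of the procedures of Ohn et al. (2026). Each attaches to $\mathcal G_k$ a distribution $\widehat Q_k$ and an energy $\mathcal E(k)$.

**Variational Bayes.** Fix $\lambda\in(0,1)$. Parametrize $\mathcal G_k$ by a weight vector in the simplex and $k$ locations in $B$, and let $\Pi_k$ be the uniform prior. Then $\widehat Q_k$ minimizes
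$$\lambda\int\ell_n\,dQ+\mathrm{KL}(Q,\Pi_k),$$
and $\mathcal E(k)$ is the minimum value. The variational family may be any family in which the minimum is attained and which contains the mean-field distributions. These are the distributions under which the weight vector and the $k$ locations are independent.

**Penalized likelihood.** Fix $\lambda>0$. Here $\widehat Q_k$ is the point mass at a maximum likelihood estimator over $\mathcal G_k$, and
$$\mathcal E(k)=\lambda\min_{\mathcal G_k}\ell_n+Ak\log n,$$
where $A$ is sufficiently large in terms of $a,d,\lambda$.

In both cases, let $\widehat Q^{\le s}$ be the mixture of $\widehat Q_{k_1},\dots,\widehat Q_{k_s}$ with weights proportional to $e^{-\mathcal E(k_i)}$. Full aggregation returns $\widehat Q^{\rm FA}=\widehat Q^{\le S_n}$. ESA returns $\widehat Q^{\rm ESA}=\widehat Q^{\le\hat s}$, where
$$\hat s=\inf\{2\le s\le S_n:\mathcal E(k_s)>\mathcal E(k_{s-1})\}\wedge S_n .$$

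## 3 Plateaus of the mixture ladder

### 3.1 Upper bounds on the length of a plateau

The first theorem shows that multiplying the number of components by about $2^d$ always helps.

**Theorem 3.1 (End of a plateau).** *For all $d,k\ge1$ there is $c_k=c(a,d,k)>0$ such that, for every $G_\star\in\mathcal G$,*
$$D_{2^dk+2}\le(1-c_k)D_k .$$

A longer step makes the improvement uniform in $k$ as well.

**Theorem 3.2 (Uniform improvement).** *There is $c=c(a,d)>0$ such that, for every $G_\star\in\mathcal G$ and every $k\geq1$,*
$$D_{\binom{3d}{d}k+3}\le(1-c)D_k .$$

### 3.2 Existence of long plateaus

**Definition.** A pair $k<K$ is a *plateau of exponent $\gamma>1$* if there are constants $k_0$ and $C$ such that, for every sufficiently small $\delta>0$, some $G_\star\in\mathcal G_{k_0}$ satisfies
$$\delta/C\le D_K\le D_k\le C\delta,\qquad D_k-D_K\le C\delta^\gamma .$$

**Theorem 3.3 (Long plateaus).**

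*(i) There is an absolute constant $d_0$ such that, for $d\ge d_0$ and all sufficiently large $k$, the pair $\big(k,\lfloor(1-e^{-d/40})2^dk\rfloor\big)$ is a plateau of some exponent $\gamma>1$.*

*(ii) Let $1<b<2$ and $1<\gamma<2-b/2$. For $d\ge d_0(b,\gamma)$ and all sufficiently large $k$, the pair $(k,\lfloor b^dk\rfloor)$ is a plateau of exponent $\gamma$.*

Let $K_d(k)$ be the largest $K\geq k$ for which $\sup_{G_\star\notin\mathcal G_k}D_K/D_k=1$. Theorems 3.1 and 3.3 determine its growth.

**Corollary 3.4.** *For $d\ge d_0$,*
$$(1-e^{-d/40})2^d\le\liminf_{k\to\infty}\frac{K_d(k)}k\le\limsup_{k\to\infty}\frac{K_d(k)}k\le2^d .$$

**Remark 1 (Origin of the threshold).** A measure with about $\binom{m/2+d}{d}$ atoms can share all moments of degree less than $m$ with a much more diffuse one, as Gaussian cubature shows (Berens, Schmid and Xu, 1995). If both measures are concentrated near a point, a better approximation must essentially keep these moments while correcting those of degree $m$. In our construction this takes about $\binom{m+d}{d}$ atoms. The ratio of the two counts tends to $2^d$.

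## 4 Theoretical properties of ESA on geometric ladders

The results of this section hold for both procedures of Section 2.3. Constants may also depend on $\lambda$ and $A$.

### 4.1 Oracle inequalities

On a ladder that steps over every plateau, an increase of the energy shows that the remaining approximation error is small.

**Theorem 4.1 (Safe ladders).** *For all sufficiently large $n$ and every $G_\star\in\mathcal G$, the following hold with probability at least $1-3/n$.*

*(i) If $k_{s+1}\ge2^dk_s+2$ for all $s$, then for every $k$,*
$$\mathcal L(\widehat Q^{\rm ESA})\le C_k\Big(D_k+\frac{\log n}n\Big),$$
*where $C_k$ depends on $k$ and the ladder, but not on $G_\star$ or $n$.*

*(ii) If $\binom{3d}dk_s+3\le k_{s+1}\le Rk_s$ for all $s$ and some $R<\infty$, then*
$$\mathcal L(\widehat Q^{\rm ESA})\le C_R\min_{k\ge1}\Big(D_k+\frac{k\log n}n\Big).$$

Part (i) gives the rate $\log n/n$ uniformly over each $\mathcal G_k$, with no lower bound on weights or separation. Part (ii) gives the full-aggregation guarantee sought by Ohn et al. (2026), for this family of models.

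### 4.2 Too-early stopping below the threshold

**Theorem 4.2 (Unsafe ladders).** *Let $d$ exceed an absolute constant, and suppose that*
$$k_{s+1}\le(1-e^{-d/40})2^dk_s$$
*for all large $s$. Then there are $k_0$, $\gamma>1$, $c>0$, $C$ and truths $G_{\star,n}\in\mathcal G_{k_0}$ such that, with probability tending to one,*
$$\widehat Q^{\rm ESA}\big(\mathcal L(G)\ge cn^{-1/\gamma}\big)=1,\qquad\text{while}\qquad \mathcal L(\widehat Q^{\rm FA})\le\frac{C\log n}n .$$
*If $k_{s+1}\le b^dk_s$ for all large $s$, where $1<b<2$, this holds with any given $\gamma\in(1,2-b/2)$ once $d$ is sufficiently large in terms of $b$ and $\gamma$.*

**Remark 2.** In particular, the doubling ladder is unsafe in high dimension, and so is every geometric ladder whose ratio is polynomial in $d$. The lower bound applies to every density in the support of $\widehat Q^{\rm ESA}$. We do not claim it for the average of these densities.

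## 5 Conclusion and future work

For Gaussian location mixtures, the shape assumption behind ESA can be replaced by a choice of ladder. The critical growth ratio is $2^d$, up to an exponentially small relative error.

Three questions remain. First, our lower bound requires large $d$ and $k$, so it does not identify the critical ratio in low dimension. Second, we do not know whether $c_k$ in Theorem 3.1 can be taken independent of $k$. Third, we have no upper bound matching the rate $n^{-2/(4-b)}$ for ladders of ratio $b^d$.

## References

Berens, H., Schmid, H. J. and Xu, Y. (1995). Multivariate Gaussian cubature formulae. *Arch. Math.* 64, 26–32.

Bombieri, E. (1970). Algebraic values of meromorphic maps. *Invent. Math.* 10, 267–287.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. *Ann. Statist.* 36, 938–962.

di Dio, P. J. and Kummer, M. (2021). The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.* 380, 267–291.

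Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51. arXiv:2002.05818.

Ein, L., Lazarsfeld, R. and Smith, K. E. (2001). Uniform bounds and symbolic powers on smooth varieties. *Invent. Math.* 144, 241–252.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Harris, J. (1980). The genus of space curves. *Math. Ann.* 249, 191–204.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Lech, C. (1960). Note on multiplicities of ideals. *Ark. Mat.* 4, 63–86.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* 20, 1350–1360.

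Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. *Advances in Neural Information Processing Systems* 12.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Ohn, I., Fan, S., Jun, J. and Lin, L. (2026). Early-stopped aggregation: Adaptive inference with computational efficiency. arXiv:2604.14404.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195, 197–204.

## Appendix A: Proofs for Section 3

### A.1 Lemmas

Comparisons like the first one below are due to Jia, Polyanskiy and Wu (2023). We include a short proof.

**Lemma A.1.** *For $G,G'\in\mathcal G$, the divergences between $f_G$ and $f_{G'}$ satisfy $d_H^2\le\mathrm{KL}\le\chi^2\le Cd_H^2$. Moreover, for every $\varsigma>1$,*
$$|M_\alpha(G-G')|\le C_\varsigma\,\varsigma^{|\alpha|}\sqrt{\alpha!}\;\mathrm{KL}(f_G,f_{G'})^{1/2}.\tag{A.1}$$

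*Proof.* The first two inequalities are standard. For the third, let $\psi=\log(f_G/f_{G'})$. This function is $2a$-Lipschitz, and $|\psi(0)|\le a^2/2$. The quantities $\chi^2$ and $d_H^2$ are the $f_{G'}$-means of $(e^\psi-1)^2$ and $(e^{\psi/2}-1)^2$, which are comparable where $\psi\le1$. So it suffices to show that
$$E[e^{2\psi};\psi>1]\le Cp,\qquad p=P(\psi>1),$$
under each $N(\theta,I)$ with $\theta\in B$. If $p>1/2$, use $Ee^{2\psi}\le C$. Otherwise, with $\Phi$ the normal distribution function, Gaussian isoperimetry gives
$$P(\psi>1+2at)\le\Phi(\Phi^{-1}(p)-t)\le pe^{-t^2/2},$$
and we integrate over $t\geq0$.

For (A.1), Cauchy–Schwarz bounds the left side by $\sqrt{\chi^2}\,\|H_\alpha\|_{L^2(f_{G'})}$. Apply Hölder's inequality, (2.1), and (2.2) with $s=1+\varsigma^2$. ∎

Let $\mathcal H=L^2(e^{-3a|x|}\phi)$. For $\psi\in\mathcal H$, put $F_\psi(\theta)=\int\psi(x)\phi(x-\theta)\,dx$. This function is entire, and Cauchy–Schwarz gives
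$$|F_\psi(z)|\le C\|\psi\|_{\mathcal H}\,e^{|z|^2/2+3a|z|},\qquad z\in\mathbb C^d.\tag{A.2}$$

We say that $G$ has an *$(N,C_0)$-reduction* if there are a space $U$ of continuous functions on $B$, containing the constants and of dimension at most $N$, and a continuous function $\Omega\ge0$ on $B$, such that:

- **(R1)** whenever $\|\psi\|_{\mathcal H}\le1$, some $u\in U$ satisfies $|F_\psi-u|\le\Omega$ on $B$;
- **(R2)** $\int\Omega\,dG'\le C_0\,\mathrm{KL}(f_{G'},f_G)^{1/2}$ for all $G'\in\mathcal G$.

Note that (R2) implies $\int\Omega\,dG=0$.

**Lemma A.2.** *If $G$ has an $(N,C_0)$-reduction, then $D_{N+2}\le(1-c)\mathcal L(G)$ for every $G_\star$, where $c=c(a,d,C_0)>0$.*

*Proof.* Let $G_t=(1-t)G+tG_\star$, with density $f_t$. By Carathéodory's theorem, some $G'\in\mathcal G_{N+2}$ has the same integrals as $G_t$ against $U$, against $\Omega$, and against $\theta\mapsto\int\phi(x-\theta)(f_\star/f_t)(x)\,dx$. The last condition says that $E_\star[f_{G'}/f_t]=1$. Using $\log y\le y-1$ and (2.1), we get
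$$\mathcal L(G')-\mathcal L(G_t)\le E_\star\frac{(f_{G'}-f_t)^2}{f_{G'}f_t}\le C\int e^{3a|x|}\frac{(f_{G'}-f_t)^2}{\phi}=C\sup_{\|\psi\|_{\mathcal H}\le1}\Big|\int F_\psi\,d(G'-G_t)\Big|^2 .$$
By (R1) and (R2), each integral in the supremum is bounded in absolute value by
$$\int\Omega\,d(G'+G_t)=2t\int\Omega\,dG_\star\le2tC_0\mathcal L(G)^{1/2}.$$
Convexity gives $\mathcal L(G_t)\le(1-t)\mathcal L(G)$. Hence $\mathcal L(G')\le(1-t+CC_0^2t^2)\mathcal L(G)$, and we take $t$ small. ∎

The next two lemmas are used to construct plateaus. A subset $Z_0$ of a finite set $Z\subset\mathbb R^d$ is *$r$-interior* if every polynomial of degree at most $r$ that is nonnegative on $Z$ and zero on $Z_0$ vanishes on $Z$. For $r<0$, the only such polynomial is zero.

**Lemma A.3 (A small interior subset).** *Let $q,m\ge1$. There are sets*
$$Y_i=\{l,\ l-\tau_{il},\ l+\tau_{il}:\ 0\le l<q\},\qquad 0<\tau_{il}<1/2,\quad 1\le i\le d,$$
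*with the following property. Give the integer $l$ the cost $2l$, and each noninteger point the cost $2q$. Then, for every $r\le m$, the points of $Y_1\times\dots\times Y_d$ whose coordinates have total cost at most $r$ form an $r$-interior subset.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $Z'$ be the grid in dimension $d-1$, and let $Z'_r$ be its subset of cost at most $r$. Let $V_r\subset\mathbb R^{Z'}$ consist of the restrictions of polynomials of degree at most $r$. The closed cone of nonnegative functions vanishing on $Z'_r$ meets $V_r$ only at zero. By compactness,
$$\|v\|\le C\operatorname{dist}(v,V_r)\quad\text{whenever }v\ge0\text{ and }v=0\text{ on }Z_r'.\tag{A.3}$$

In the last coordinate, take $\tau_l=\tau^{3^{q-l}}$, so that $\tau_{l-1}=\tau_l^3$. Suppose that the claim fails for some fixed $r$ along a sequence $\tau\to0$. Reduce each counterexample modulo $\prod_{x\in Y_d}(y-x)$ and normalize it. It takes the form
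$$P(y)=\sum_{s<3q}v_sy^s,\qquad v_s\in V_{r-s},\qquad\max_s\|v_s\|=1.$$

We show by induction on $l$ that
$$P(l)=O(\tau_l^3),\qquad P'(l)=O(\tau_l).\tag{A.4}$$
Divide $P$ by $\prod_{i<l}(y-i)^2$. The quotient has coefficients in $V_{r-2l}$. The remainder is zero if $l=0$. Otherwise it is the Hermite interpolant at $0,\dots,l-1$, and so is $O(\tau_{l-1})$. Since $P(l)$ is nonnegative and vanishes on $Z'_{r-2l}$, (A.3) gives the first bound. The second follows from
$$0\le P(l\pm\tau_l)=P(l)\pm\tau_lP'(l)+O(\tau_l^2).$$

A subsequence converges to some $P_0\neq0$, which has double zeros at $0,\dots,q-1$. The division argument then shows that all coefficients of $P_0$ lie in $V_{r-2q}$. By (A.4),
$$P_0''(l)=\lim\tau_l^{-2}\{P(l+\tau_l)+P(l-\tau_l)\}.$$
This function is nonnegative and vanishes on $Z'_{r-2q}$, so it is zero. Thus $P_0$ has $q$ triple zeros and degree less than $3q$, a contradiction. ∎

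Put $p=3q$. Consider systems $g=(g_1,\dots,g_d)$ of the form
$$g_i(z)=z_i^p+\text{terms of total degree less than }p.\tag{A.5}$$
Call $z^\alpha$ *reduced* if all $\alpha_i<p$, and let $N(j)$ count the reduced monomials of degree at most $j$. The leading monomials in (A.5) are pairwise coprime, so the reduced monomials form a basis modulo $g$. Hence $g$ has $p^d$ complex zeros, counted with multiplicity. Every nonreduced monomial is congruent modulo $g$ to a polynomial of lower degree.

The grid of Lemma A.3 is the zero set of the system $g^0_i=\prod_{x\in Y_i}(z_i-x)$.

**Lemma A.4 (Uniform position).** *Fix $j$. There are real systems (A.5), arbitrarily close to $g^0$, whose zeros are real and simple and have the following property. Arbitrary values at any $N(j)$ of the zeros can be interpolated by a polynomial of degree at most $j$.*

*Proof.* The complex systems (A.5) with simple zeros form a nonempty Zariski-open subset of an affine space. This subset is connected. We claim that continuation of the zeros along loops in it generates the full symmetric group.

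The triples $(g,z,z')$ with $z\ne z'$ and $g(z)=g(z')=0$ form an affine bundle over the connected manifold $\{z\ne z'\}$. This bundle stays connected after we remove the proper algebraic subset where $g$ has a multiple zero. So the group is 2-transitive.

Next keep $g_i=g_i^0$ for $i<d$, and take
$$g_d=z_d^p-z_d-t-\sum_{i<d}v_iz_i$$
with generic $v$. The polynomial $y^p-y$ has simple critical points with distinct critical values. Hence at each exceptional value of $t$ exactly two zeros collide, and a small loop around that value exchanges them. A 2-transitive group containing a transposition is the symmetric group, which proves the claim.

Near $g^0$, label the zeros holomorphically. For each set of $N(j)$ labels, evaluate the reduced monomials of degree at most $j$ at these zeros and take the determinant. At least one determinant is nonzero at $g^0$, because the reduced monomials are independent on the grid. By analytic continuation and the claim, none vanishes identically. Their product therefore cannot vanish on a real neighborhood of $g^0$. For real $g$ near $g^0$, the zeros are real and simple by the implicit function theorem. ∎

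### A.2 Proof of Theorem 3.1

By Lemma A.2, it suffices to find $C_0$ such that every $G\in\mathcal G_k$ has a $(2^dk,C_0)$-reduction. For this it is enough to show that every sequence $G_\nu\in\mathcal G_k$ has a subsequence whose members have such reductions with a common constant.

List the atoms of $G_\nu$ as $k$ points, with repetition if necessary. Let $I_\nu$ be the ideal of real polynomials vanishing at them. Pass to a subsequence along which the atoms converge. By a diagonal argument, we may also assume that the subspaces $\{P\in I_\nu:\deg P\le l\}$ converge for every $l$.

Let $I$ be the set of limits of sequences $P_\nu\in I_\nu$ of bounded degree. It is an ideal. It is proper, since its elements vanish at the limiting atoms. It has codimension at most $k$, since this holds in each bounded degree.

Choose a Gröbner basis $P_1,\dots,P_r$ of $I$. Include in it the polynomials
$$\omega_i(z)=\prod_{l\le k}(z_i-\theta_{l,i}),\qquad 1\le i\le d,$$
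formed from the limiting atoms $\theta_l$. At most $k$ monomials are divisible by none of the leading monomials of the $P_i$. If $z^\alpha$ is divisible by none of the leading monomials of the $P_i^2$, then $z^{\lfloor\alpha/2\rfloor}$ is one of these $k$. So there are at most $2^dk$ such monomials $z^\alpha$, and $1$ is among them. Let $U$ be their span. By the division algorithm, every polynomial belongs to $U+(P_1^2,\dots,P_r^2)$.

Let $\mathcal A$ be the Banach algebra of real power series with finite norm $\sum_\alpha|c_\alpha|(2a)^{|\alpha|}$. For $|t|\le a$, the map
$$F\mapsto\frac{F-F|_{z_i=t}}{z_i-t}$$
is bounded on $\mathcal A$. Repeated division shows that every $F\in\mathcal A$ is a polynomial plus an element of $\sum_i\omega_i^2\mathcal A$. Hence the operator
$$U\oplus\mathcal A^r\to\mathcal A,\qquad(u,F_1,\dots,F_r)\mapsto u+\sum_iF_iP_i^2$$
is surjective.

Choose $P_{i,\nu}\in I_\nu$ of bounded degree converging to $P_i$. The corresponding operators converge in norm. By the open mapping theorem and successive approximation, there is a constant $C$ such that, for large $\nu$, every $F\in\mathcal A$ can be written as
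$$F=u+\sum_iF_iP_{i,\nu}^2,\qquad u\in U,\quad\|F_i\|_{\mathcal A}\le C\|F\|_{\mathcal A}.$$

By (A.2) and Cauchy's estimates, $\|F_\psi\|_{\mathcal A}\le C\|\psi\|_{\mathcal H}$. Thus (R1) holds with $\Omega_\nu=C\sum_iP_{i,\nu}^2$. These polynomials vanish on the atoms of $G_\nu$ and have bounded degrees and coefficients. So (A.1) gives (R2) with a common constant. ∎

### A.3 Proof of Theorem 3.2

We use two classical results. In both, $\varphi$ is plurisubharmonic on $\mathbb C^d$.

- *Extension from a point* (Ohsawa and Takegoshi, 1987). If $\varphi(\theta)>-\infty$, there is a holomorphic function $g_0$ on the unit ball about $\theta$ with $g_0(\theta)=1$ and $\int|g_0|^2e^{-\varphi}\le C_de^{-\varphi(\theta)}$.
- *The $\bar\partial$ estimate* (Hörmander, 1990, Theorem 4.4.2). If $w$ is a $\bar\partial$-closed $(0,1)$-form with $\int|w|^2e^{-\varphi}<\infty$, then $\bar\partial v=w$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|w|^2e^{-\varphi}$.

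Fix $G\in\mathcal G_k$. Let $\mathcal H_0$ consist of the $\psi\in\mathcal H$ for which all derivatives of $F_\psi$ of order at most $2d$ vanish at the atoms of $G$. It is closed and has codimension at most $\binom{3d}dk$. Let $U$ be spanned by the constants and $\{F_\psi:\psi\perp\mathcal H_0\}$.

Put $\xi=d/(2d+1)$ and fix $\xi'\in(\xi,1/2)$. Consider the Hilbert space of entire functions that vanish at the atoms and have finite norm $\|g\|^2=\int|g|^2e^{-\xi'|z|^2}$. With $(e_l)$ an orthonormal basis, define
$$\Omega(\theta)=\sum_l|e_l(\theta)|^2=\sup_{\|g\|\le1}|g(\theta)|^2 .$$
We verify (R1) and (R2) for a constant multiple of $\Omega$, with constants depending only on $a$ and $d$.

*Condition (R1).* By orthogonal projection, it suffices to show that $|F|\le C\Omega$ on $B$ when $F=F_\psi$, $\psi\in\mathcal H_0$ and $\|\psi\|_{\mathcal H}\le1$. Fix $\theta\in B$ with $F(\theta)\neq0$, and take $g_0$ as above for $\varphi=2\xi\log|F|$.

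Let $\zeta$ be a translate of a fixed smooth cutoff, supported in the unit ball about $\theta$ and equal to one on the ball of radius $1/2$. Solve $\bar\partial v=g_0\bar\partial\zeta$ with the weight $\varphi+2d\log|z-\theta|$. Near $\theta$, the function $v$ is holomorphic and $|z-\theta|^{-2d}$ is not integrable, so $v(\theta)=0$. Therefore $g=\zeta g_0-v$ is entire, $g(\theta)=1$, and
$$\int|g|^2|F|^{-2\xi}(1+|z|^2)^{-d-2}\le C|F(\theta)|^{-2\xi}.$$

Near each atom $\theta_l$ we have $|F|^{-2\xi}\gtrsim|z-\theta_l|^{-2d}$, so $g(\theta_l)=0$. By (A.2),
$$|F|^{2\xi}(1+|z|^2)^{d+2}\le Ce^{\xi'|z|^2}.$$
Hence $\|g\|^2\le C|F(\theta)|^{-2\xi}$, which gives $|F(\theta)|^{2\xi}\le C\Omega(\theta)$. Since $2\xi<1$ and $|F|\le C$ on $B$, (R1) follows.

*Condition (R2).* The function $\Omega$ extends from $\mathbb R^d$ to the entire function $\sum_le_l(z)\overline{e_l(\bar z)}$. Without the vanishing conditions, the reproducing kernel equals $Ce^{\xi'|z|^2}$ on the diagonal. So the extension is bounded by $Ce^{\xi'|z|^2}$. Cauchy's estimates and Stirling's formula bound its Taylor coefficients by
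$$C\prod_i(2e\xi'/\alpha_i)^{\alpha_i/2}\le C(1+|\alpha|)^{d}\,\frac{(2\xi')^{|\alpha|/2}}{\sqrt{\alpha!}}.$$
Since $\int\Omega\,dG=0$, summing (A.1) with $1<\varsigma<(2\xi')^{-1/2}$ gives (R2).

Lemma A.2 with $N=\binom{3d}dk+1$ completes the proof. ∎

### A.4 Proof of Theorem 3.3

Let $K$ be the second member of the pair in the statement. From Step 2 on, constants may depend on the finite configuration, but not on the scale $\epsilon$ or the competitor $G$.

**Step 1: counting.** Fix $0<\beta\le1/32$ and $d\ge1/\beta$. Given a large $k$, let $m$ be the largest even integer with
$$\exp(2d^2e^{-\beta d})\,\frac{(m/2)^d}{d!}\le k.$$
Put $q=\lfloor\beta m\rfloor$ and $p=3q$, so that $p+1\le m/10$ for large $k$.

Let $Z_0$ be the set of grid points of cost at most $m$ in Lemma A.3. Sorting its points by their number $s$ of noninteger coordinates gives
$$|Z_0|\le\sum_{s\le m/(2q)}\binom ds(2q)^s\binom{m/2-sq+d-s}{d-s}.$$
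Since $1/(2\beta)\le d/2$,
$$\limsup_{m\to\infty}\frac{d!\,|Z_0|}{(m/2)^d}\le\sum_{s\le1/(2\beta)}\frac{(4\beta d^2)^s}{s!}(1-2\beta s)^{d-s}\le\exp(d^2e^{-\beta d}).$$
Thus $|Z_0|\le k$ for large $k$.

Also $N(j)\ge\binom{j+d}d-d\binom{j-p+d}d$ for $j\ge p$. If $j/m\to x\in(1/2,1]$, it follows that
$$\liminf_{k\to\infty}\frac{N(j)}k\ge(2x)^d(1-de^{-3\beta d})\exp(-2d^2e^{-\beta d}).\tag{A.6}$$

**Step 2: two measures with equal low moments.** Perturb the grid as in Lemma A.4. Let $Z$ be the new zero set, and keep the name $Z_0$ for the perturbed subset.

If the perturbation is small, no nonzero combination of reduced monomials of degree at most $m$ is nonnegative on $Z$ and zero on $Z_0$. Otherwise a normalized limit would contradict Lemma A.3 and the independence of these monomials on the grid.

Let $\mu_0$ be uniform on $Z_0$. By the supporting hyperplane theorem, its vector of reduced moments of degrees $1,\dots,m$ is interior to the set of such vectors of probability measures on $Z$. So there is a probability measure $\mu_\star$ on $Z$ with the same reduced moments, except that those with $|\alpha|=m$ and all $\alpha_i$ even are lower by some $t>0$.

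The difference $\sigma=\mu_\star-\mu_0$ annihilates all polynomials of degree less than $m$. It also annihilates the nonreduced monomials of degree $m$. Hence
$$T(u):=\frac1{m!}\int\langle u,z\rangle^m\,d\sigma(z)=-t\sum_{\substack{|\alpha|=m\\ \alpha_i<p,\ \alpha_i\text{ even}}}\frac{u^\alpha}{\alpha!}\le0 .$$
The inequality is strict if $u$ has at least $m/(p-2)$ nonzero coordinates. For large $m$, the zeros of $T$ therefore lie in finitely many subspaces of dimension at most $d/2$.

**Step 3: rescaling.** Let $G_0$ and $G_\star$ be the images of $\mu_0$ and $\mu_\star$ under $z\mapsto\epsilon z$, where $\epsilon$ is small. Write $f_0=f_{G_0}$, $r_0=r_{G_0}$ and
$$h(\theta)=\int\phi(x-\theta)\Big(\frac{f_\star}{f_0}-1\Big)(x)\,dx.$$
Then $\int h\,dG=E_\star[f_G/f_0-1]$. In particular, $\int h\,dG_0=0$.

For $G\in\mathcal G_K$, let $\mu$ be its image under $\theta\mapsto\theta/\epsilon$, and put
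$$\rho=\max_{|\alpha|\le m+2Kd}|M_\alpha(G-G_0)|,\qquad\Delta_s=\max_{|\alpha|\le s}|M_\alpha(\mu-\mu_0)|.$$
Thus $\Delta_s\le\rho\epsilon^{-s}$ for $s\le m$. Our aim is to find $\kappa>m$ such that
$$\int h\,dG\le C(\epsilon^\kappa\rho+\epsilon^{2\kappa})\qquad\text{for all }G\in\mathcal G_K.\tag{A.7}$$

Let $\tilde h(u)=\epsilon^{-2m}h(\epsilon u)$. Completing the square gives
$$\tilde h(u)=\epsilon^{-2m}\int e^{\epsilon^2\langle u,z\rangle}\,W(\epsilon^2(u+z))\,d\sigma(z),$$
where
$$W(y)=\int\Big(\int e^{\langle z,\,y+\epsilon x\rangle-\epsilon^2|z|^2/2}\,d\mu_0(z)\Big)^{-1}\phi(x)\,dx .$$
Every derivative of $W$ is bounded on compact sets, uniformly in $\epsilon\le1$, and $W(0)=1+O(\epsilon)$.

Apply Taylor's formula in $z$. The terms of degree less than $m$ integrate to zero. With $\partial_z$ the derivative in direction $z$, we obtain
$$\tilde h(u)=\int_0^1\frac{(1-v)^{m-1}}{(m-1)!}\int e^{v\epsilon^2\langle u,z\rangle}\sum_{l=0}^m\binom ml\langle u,z\rangle^{m-l}(\partial_z^lW)(\epsilon^2(u+vz))\,d\sigma(z)\,dv .$$
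Hence $\tilde h$ is bounded in $C^2$ on compact sets, uniformly in $\epsilon$. For $|u|\le a/\epsilon$, both the exponent and the argument of $W$ are $O(\epsilon)$. Therefore
$$\tilde h(u)=T(u)+P_\epsilon(u)+O\big(\epsilon(1+|u|)^m\big),\tag{A.8}$$
where $P_\epsilon$ has degree less than $m$ and bounded coefficients.

We have $\chi^2(f_\star,f_0)=\int h\,dG_\star=O(\epsilon^{2m})$. Some moment of $G_\star-G_0$ is a fixed nonzero multiple of $\epsilon^m$. So Lemma A.1 gives
$$\mathcal L(G_0)\asymp\epsilon^{2m}.\tag{A.9}$$

**Step 4: proof of (A.7) in case (i).** Take $\beta=1/32$ and $j=m-2$. By (A.6), $k+K\le N(j)$ when $d$ and then $k$ are large.

The polynomial $\Omega=\sum_ig_i^2$ vanishes exactly on $Z$. The zeros of $g$ are simple, and the leading form of $\Omega$ is $\sum_iu_i^{2p}$. Hence
$$\Omega(u)\ge c\operatorname{dist}(u,Z)^2(1+|u|)^{2p-2}.$$

Let $S$ consist of $Z_0$ and a nearest point of $Z$ to each atom of $\mu$. Then $|S|\le N(j)$, so some polynomial $P$ of degree at most $j$ equals $T$ on $S$. Its coefficients can be taken bounded, since there are finitely many choices of $S$.

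At an atom within distance one of $Z$, we have $T-P\le C\Omega^{1/2}$. At any other atom, $T\le0$ gives
$$T-P\le C\,\Omega(u)(1+|u|^2)^{j/2-p}.$$
The right side is a polynomial of degree $j$ that vanishes on $Z$. Integrating and using Jensen's inequality yields
$$\int T\,d(\mu-\mu_0)\le C(\Delta_j+\Delta_{2p}^{1/2}).$$
Since $m$ is even and $2p\le m-2$, (A.8) now gives
$$\int\tilde h\,d(\mu-\mu_0)\le C\big(\Delta_{m-1}+\Delta_{2p}^{1/2}+\epsilon+\epsilon\Delta_m\big)\le C\epsilon(1+\rho\epsilon^{-m}).$$
This proves (A.7) with $\kappa=m+1/2$.

**Step 5: proof of (A.7) in case (ii).** Here we use two copies of the configuration to make the leading form definite. Choose $\beta\le1/32$ with $2-b/2-10\beta>\gamma$. Carry out Steps 1 and 2 in dimension $d-1$, with $\lfloor k/2\rfloor$ in place of $k$ and with $j=\lceil(b/2+\beta)m\rceil$. By (A.6), $k+K\le N(j)$ when $d$ and then $k$ are large.

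By the description of the zeros of $T$, almost every orthogonal matrix $O$ satisfies
$$T(u')+T(O^\top u')<0\qquad\text{for all }u'\neq0.$$
Write $u=(u_0,u')\in\mathbb R\times\mathbb R^{d-1}$. Place one copy of $(Z,\mu_0,\mu_\star)$ in $\{u_0=0\}$ and its image under $O$ in $\{u_0=1\}$, giving each half the mass. We keep the same names for the combined objects. The new $\mu_0$ has at most $k$ atoms.

Step 3 applies with Taylor's formula taken in $z'$ on each hyperplane. It gives (A.9), the local $C^2$ bound, and
$$\tilde h(u)=\tfrac12\{T(u')+T(O^\top u')\}+O\big((1+|u'|)^{m-1}+\epsilon(1+|u'|)^m\big).$$
Consequently $\tilde h\le C$ on $\{|u|\le a/\epsilon\}$ for small $\epsilon$.

The polynomials
$$u_0(u_0-1),\qquad(1-u_0)g_i(u'),\qquad u_0g_i(O^\top u')$$
have degree at most $p+1$ and common zero set $Z$. Their gradients span $\mathbb R^d$ at each point of $Z$. The sum $\Omega$ of their squares tends to infinity with $|u|$. Hence $\Omega\ge c\min\{\operatorname{dist}(u,Z)^2,1\}$.

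Define $S$ as in Step 4. Multiplying the interpolants of Lemma A.4 by $u_0$ or $1-u_0$ gives Lagrange polynomials for $S$ of degree at most $j+1$. The product of the Lagrange polynomial of $z\in S$ with a defining polynomial vanishes on $S$, and its gradient vanishes on $S\setminus\{z\}$. These products allow any gradient at $z$. So there is a polynomial $P$ of degree at most $j+p+2$, with bounded coefficients, that matches $\tilde h$ and $\nabla\tilde h$ on $S$.

Use Taylor's formula at atoms within distance one of $Z$, and $\tilde h\le C$ at the others. At every atom of $\mu$ we get
$$\tilde h-P\le C\,\Omega(u)(1+|u|^2)^{\lceil(j+p+2)/2\rceil}.$$
Therefore $\int\tilde h\,d(\mu-\mu_0)\le C\Delta_{j+3p+5}$. For large $m$ we have $j+3p+5<m$, and (A.7) follows with $\kappa=2m-j-3p-5$. Moreover $\kappa/m\to2-b/2-10\beta>\gamma$.

**Step 6: conclusion.** The inequality $\log y\le y-1-(\sqrt y-1)^2$ and (2.1) give
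$$\log\frac{f_G}{f_0}\le\Psi_G:=\frac{r_G-r_0}{r_0}-\frac14e^{-2a|x|}(r_G-r_0)^2 .$$
Since $M_\alpha(G-G_0)=\int H_\alpha(r_G-r_0)\phi$, Cauchy–Schwarz shows that
$$\rho^2\le CE_\star\big[e^{-2a|X|}(r_G-r_0)^2\big].$$
Together with (A.7), this yields
$$\mathcal L(G_0)-\mathcal L(G)\le E_\star\Psi_G\le C\epsilon^{2\kappa}-c\rho^2\qquad\text{for all }G\in\mathcal G_K.\tag{A.10}$$
As $G_0\in\mathcal G_k$, we obtain
$$\mathcal L(G_0)-C\epsilon^{2\kappa}\le D_K\le D_k\le\mathcal L(G_0).$$
By (A.9), this is a plateau of exponent $\kappa/m$, with $\delta=\epsilon^{2m}$ and $k_0=|Z|$. ∎

## Appendix B: Proofs for Section 4

### B.1 A lemma

Put $\Gamma(k)=\mathcal E(k)-\lambda\ell_n(G_\star)$. The following estimates use standard arguments, and the variational part follows Ohn et al. (2026).

**Lemma B.1.** *For large $n$ and every $G_\star\in\mathcal G$, the following hold with probability at least $1-3/n$, for all $k\le n$, $\tau\in(0,1]$ and $s\le S_n$:*
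$$|\Gamma(k)-\lambda nD_k|\le\lambda\tau nD_k+C\tau^{-1}k\log n,\tag{B.1}$$
$$n\mathcal L(\widehat Q^{\le s})\le C\min_{i\le s}\{nD_{k_i}+k_i\log n\}.\tag{B.2}$$
*On the same event, the variational procedure satisfies*
$$\mathcal E(k)\le\lambda\min_{\mathcal G_k}\ell_n+3(d+1)k\log n.\tag{B.3}$$

*Proof.* Suppose the weights move by at most $n^{-2}$ in $\ell_1$, and each location moves by at most $n^{-2}$. By (2.1), $\log f_G(x)$ changes by at most $n^{-2}\Lambda(x)$, where $\Lambda(x)=C(1+|x|)e^{2a|x|}$. By Markov's inequality, $\sum_i\Lambda(X_i)\le Cn^2$ with probability at least $1-1/n$. On this event, such a move changes $\ell_n$ and $n\mathcal L$ by $O(1)$.

For $\psi=\log(f_\star/f_G)$, Lemma A.1 gives
$$\sum_{l\ge2}\frac{E_\star|\psi|^l}{l!}\le E_\star(e^\psi+e^{-\psi}-2)=\chi^2(f_\star,f_G)\le C\mathcal L(G).$$
Apply Bernstein's inequality on an $n^{-2}$-net of size at most $n^{Ck}$, and take a union bound over $k$. Outside a further event of probability $1/n$, all $G\in\mathcal G_k$ satisfy
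$$|\ell_n(G)-\ell_n(G_\star)-n\mathcal L(G)|\le\tau n\mathcal L(G)+C\tau^{-1}k\log n.\tag{B.4}$$

For (B.3), shrink the parameter space toward a maximum likelihood estimator by the factor $n^{-2}/(2+2a)$. The uniform distribution on the resulting set is mean-field. Its divergence from $\Pi_k$ is at most $(d+1)k\log((2+2a)n^2)$, and $\ell_n\le\min_{\mathcal G_k}\ell_n+O(1)$ on its support. This proves (B.3). For both procedures we now have
$$0\le\mathcal E(k)-\lambda\min_{\mathcal G_k}\ell_n\le Ck\log n,$$
so (B.4) gives (B.1).

We next show that
$$n\mathcal L(\widehat Q_k)\le C(\Gamma(k)+2\log n).\tag{B.5}$$
For penalized likelihood this follows from (B.4) with $\tau=1/2$, because $A$ is large. For variational Bayes, Lemma A.1 gives
$$\int f_\star^{1-\lambda}f_G^\lambda\le1-\min(\lambda,1-\lambda)\,d_H^2\le e^{-c\mathcal L(G)}.$$
By Markov's inequality, with probability at least $1-1/n$,
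$$\int\exp\{cn\mathcal L(G)-\lambda\ell_n(G)+\lambda\ell_n(G_\star)\}\,d\Pi_k\le n^2\qquad\text{for all }k\le n.$$
The Donsker–Varadhan inequality $\int F\,dQ\le\mathrm{KL}(Q,\Pi)+\log\int e^Fd\Pi$ then gives (B.5).

Finally, the exponential weights $w_i$ satisfy $\sum_{i\le s}w_i\Gamma(k_i)\le\min_{i\le s}\Gamma(k_i)+\log s$. Combining this with (B.5) and (B.1) proves (B.2). ∎

### B.2 Proof of Theorem 4.1

Work on the event of Lemma B.1. Fix $k$, and let $k'$ be the first rung with $k'\ge k$. In case (ii), $k'\le Rk$. If $k'>n$, the claim is trivial because $\mathcal L\le2a^2$. If ESA visits $k'$, the claim follows from (B.2).

Otherwise ESA stopped at an increase between consecutive rungs $l<l'<k$. By Theorem 3.1 or 3.2, $D_{l'}\le(1-c)D_l$. Here $c=\min_{i\le k}c_i$ in case (i), and $c$ is independent of $k$ in case (ii). Since $\Gamma(l)<\Gamma(l')$, (B.1) gives
$$(1-\tau)nD_l\le(1+\tau)(1-c)nD_l+C\tau^{-1}k\log n.$$
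Taking $\tau=c/4$ yields $nD_l\le Cc^{-2}k\log n$. The rung $l$ was visited, so (B.2) completes the proof. ∎

### B.3 Proof of Theorem 4.2

*Choice of rungs.* Let $R$ be the assumed bound on the growth ratio, and put $R_0=40(d+1)$. For large $d$ we have $R\ge R_0^2$. There are then arbitrarily large rungs $k<k'$ with
$$R_0k\le k'\le Rk.$$
To find them, start at a large rung and go to the first rung at least $R_0$ times as large. If the resulting ratio exceeds $R$, the last step alone has ratio in $[R_0,R]$.

Fix such a pair. Use the construction of Section A.4 with $K=\lfloor Rk\rfloor$ and $\epsilon=n^{-1/(2\kappa)}$. The truth has a bounded number of atoms, so (B.2) gives the claim about full aggregation. By (A.9) and (A.10), every $G\in\mathcal G_K$ has $\mathcal L(G)\ge cn^{-m/\kappa}$. It therefore suffices to show that $\mathcal E(k')>\mathcal E(k)$ with probability tending to one, since ESA then stops no later than $k'$.

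*A uniform likelihood bound.* We use a moment comparison of the kind in Doss et al. (2023). For $G\in\mathcal G_K$, the signed measure $G-G_0$ has at most $2K$ atoms. On its support, $\theta_i^{\alpha_i}$ equals its remainder modulo a monic polynomial of degree $2K$ with roots in $[-a,a]$. This remainder has coefficients bounded by $C^{\alpha_i}$. Hence
$$|M_\alpha(G-G_0)|\le C^{|\alpha|+1}\rho\qquad\text{for all }\alpha.$$

Let $\mathbb G_nF=n^{-1/2}\sum_i(F(X_i)-E_\star F)$. Expand $r_G-r_0$ in Hermite polynomials. Since $\rho$ is bounded, we obtain $|\mathbb G_n\Psi_G|\le C\rho\,\Xi$, where
$$\Xi=\sum_\alpha\frac{C^{|\alpha|}}{\alpha!}\big|\mathbb G_n(H_\alpha/r_0)\big|+\sum_{\alpha,\alpha'}\frac{C^{|\alpha|+|\alpha'|}}{\alpha!\,\alpha'!}\big|\mathbb G_n(e^{-2a|x|}H_\alpha H_{\alpha'})\big|.$$
This variable does not depend on $G$. By $E|\mathbb G_nF|\le\|F\|_{L^2(f_\star)}$, Hölder's inequality, (2.1) and (2.2), we have $E\Xi\le C$.

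Combine this with (A.10) and $n\epsilon^{2\kappa}=1$. With probability tending to one, all $G\in\mathcal G_K$ satisfy
$$\ell_n(G)-\ell_n(G_0)\ge cn\rho^2-C(1+\Xi^2)\ge cn\rho^2-\sqrt{\log n}.\tag{B.6}$$

*Penalized likelihood.* Since $G_0\in\mathcal G_k$, (B.6) gives
$$\mathcal E(k')-\mathcal E(k)\ge A(k'-k)\log n-\lambda\sqrt{\log n}>0$$
for large $n$.

*Variational Bayes.* Suppose $G\in\mathcal G_{k'}$ has $\rho\le n^{-0.45}$. In either construction, the polynomial $\Omega$ has degree at most $m/5$, vanishes on $Z$, and is at least $c\min\{\operatorname{dist}(u,Z)^2,1\}$. Thus
$$\int\Omega\,d\mu\le C\rho\epsilon^{-m/5}\le Cn^{-0.35}.$$
A component with weight above $n^{-0.1}$ and distance above $n^{-0.1}$ from $\epsilon Z$ would contribute at least $cn^{-0.3}$. So, for large $n$, every component has weight at most $n^{-0.1}$ or lies within $n^{-0.1}$ of $\epsilon Z$.

Not all weights can be this small. Under $\Pi_{k'}$, every proper subset of the weights has a bounded joint density, and the locations are independent and uniform. Therefore
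$$\Pi_{k'}(\rho\le n^{-0.45})\le Cn^{-k'/10}.$$
The Donsker–Varadhan inequality and (B.6) now give
$$\mathcal E(k')\ge-\log\int e^{-\lambda\ell_n}\,d\Pi_{k'}\ge\lambda\ell_n(G_0)+\Big(\frac{k'}{10}-o(1)\Big)\log n .$$
On the other hand, (B.3) gives $\mathcal E(k)\le\lambda\ell_n(G_0)+3(d+1)k\log n$. Since $k'/10\ge4(d+1)k$, we conclude that $\mathcal E(k')>\mathcal E(k)$ with probability tending to one. ∎
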